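# Optimal Accuracy of Distributed Nash Equilibrium Seeking for Mixed-Order Games with Unknown Lipschitz Dynamics and Noisy Position Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—First- and second-order players with unknown Lipschitz dynamics can be steered arbitrarily close to a Nash equilibrium if they know their own states exactly. This paper determines the accuracy that remains possible when only positions are measured, in white noise of level $\sigma$. The game is strongly monotone, communication is ideal, and control effort and computation are not limited. Suppose that the unknown dynamics of player $i$ are time-invariant and $\eta_i$-Lipschitz in the action profile. Without disturbances, the optimal worst-case long-run mean-square error is exactly $2\sigma^2(\sum_{\text{first-order}}\eta_i+\sum_{\text{second-order}}\sqrt{\eta_i})$. It is approached by combining a dither with a Bayesian mixture of neural networks. For a common constant $\eta$, we also find the optimal error, up to absolute constants, for every disturbance bound. If the unknown dynamics may instead vary in time, the optimal disturbance-free error for $n_1$ first-order and $n_2$ second-order players rises to order $\sigma^2(\eta n_1^{3/2}+\sqrt\eta\,n_2^{5/4})$.

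**Index Terms**—Mixed-order integrators; Nash equilibrium; measurement noise; neural network; fundamental limits.

## I. Introduction

Consensus-based Nash equilibrium seeking [2] has been extended to disturbed and uncertain players through extended state observers [3], internal models [4], robust feedback [5] and neural networks [6]. Ye, Ding and Yin [1] considered games in which first- and second-order integrators take part together, each driven by a bounded disturbance and an unknown Lipschitz function of all actions. Using a radial basis function neural network (RBFNN), they reached any prescribed neighborhood of the equilibrium.

That result relies on exact state measurements and large gains. In fact, the boundedness proof in [1, Lemma 4] does not use the approximation property of the network. It dominates the unknown dynamics with a gain exceeding $\sqrt{n_1}\max_{i\in\mathbb N_f}\eta_i$, where $\mathbb N_f$ is the set of the $n_1$ first-order players. With exact measurements this costs no accuracy. With sensor noise, two questions arise: how accurate can any algorithm be, and does learning the dynamics then help?

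For a known linear plant in white noise, the limit is twice the noise power times the sum of the unstable poles [7]. Wan, Li and Hovakimyan [8] extended this analysis to known nonlinear plants, expressing the limit through a filtering equation. Kawan and Yüksel [9] gave capacity lower bounds for nonlinear plants. No and Weissman [10] showed that minimax filtering regret equals a channel capacity, which must still be evaluated for each class of signals. For unknown Lipschitz dynamics, sharp stabilizability thresholds are known in discrete time with exact measurements [11], [12]. To our knowledge, the optimal noise-limited accuracy has not been determined for an unknown Lipschitz class. Under the assumptions of Section III, our contributions are as follows.

1. For time-invariant dynamics without disturbances, we find the exact minimax error. The lower bound has the classical value for known, decoupled, linear players. The new fact is that it can be approached over the whole class, so nonlinearity, coupling and ignorance of the dynamics cost nothing in the long run.
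2. For a common Lipschitz constant $\eta$ and disturbances bounded by $D$, we show that the minimax error is of order $\sigma^2\sum_i\big(\eta^{1/r_i}+(D/\sigma)^{2/(2r_i+1)}\big)$, where $r_i$ is the order of player $i$. The constants do not depend on the number of players.
3. For a common Lipschitz constant and no disturbances, we construct time-varying couplings against which every algorithm does polynomially worse. The loss is a factor of order $\sqrt{n_1}$ in first-order games and $n_2^{1/4}$ in second-order games, and these orders are tight. No domination argument that also covers time-varying couplings can avoid this loss.

Several tools are borrowed. Smoothing by dither is due to Zames and Shneydor [13]. Our filter inequality is a form of the relations between entropy and estimation in [10], [14], [15]. Our counting lemma follows Rissanen's converse [16] and the volume arguments of [9]. The main new step is to match the dither to a Gaussian comparison process, so that the Poincaré inequality can be applied to each player separately.

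Section II collects preliminaries and Section III states the problem. Section IV contains the main results, Section V evaluates them on an example, and Section VI concludes. Supporting lemmas are proved in Section VII.

## II. Preliminaries

The norm $\|\cdot\|$ is Euclidean and $*$ denotes convolution. Signals vanish at negative times unless stated otherwise. For a random signal $a$ with locally bounded fourth moments, define
$$\langle a\rangle=\limsup_{T\to\infty}\Big(\frac1T\,\mathbb E\int_0^T\|a\|^2dt\Big)^{1/2},\qquad [a]=\limsup_{t\to\infty}\big(\mathbb E\|a(t)\|^4\big)^{1/4}.$$
Both are seminorms, and $\langle a\rangle\le[a]$. Convolution with a compactly supported causal kernel $\psi$ multiplies each by at most $\|\psi\|_1$.

**Algebraic graph theory:** Let $[a_{ij}]$ and $\mathcal L$ be the adjacency and Laplacian matrices of a connected undirected graph on $N\ge2$ vertices. Put $\mathcal A_0=\mathrm{diag}(a_{11},a_{12},\dots,a_{NN})$. Then $\mathcal L\otimes I+\mathcal A_0$ is positive definite [2].

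**Radial basis function neural networks:** Let $\mathcal R$ be the countable set of maps $\chi\mapsto\sum_{j=1}^{q}\alpha_j\exp(-\beta_j\|\chi-\chi_j\|^2)$ with $q$ finite, $\alpha_j,\chi_j\in\mathbb Q^N$ and rational $\beta_j>0$. Each is bounded and Lipschitz. By the Stone–Weierstrass theorem, every compactly supported continuous map $\mathbb R^N\to\mathbb R^N$ is a uniform limit of elements of $\mathcal R$.

**Lemma 1** ([17, Ch. 7]). *Let $a(t,Y)$ and $a'(t,Y)$ be nonanticipative and continuous in $t$ for every continuous path $Y$. Suppose that $dY=a\,dt+\sigma dB$ and $dY=a'dt+\sigma dB$ have solutions on $[0,T]$, with laws $P$ and $P'$. Both laws are equivalent to that of $\sigma B$, and*
$$\mathrm{KL}(P\|P')\le\frac1{2\sigma^2}\mathbb E_P\int_0^T\|a-a'\|^2dt.$$

**Lemma 2** (Gaussian Poincaré inequality [18]). *If $e\sim\mathcal N(0,\mathrm{diag}(s_i^2))$ and $F:\mathbb R^N\to\mathbb R$ is $\eta$-Lipschitz, then $\mathrm{Var}\,F(e)\le\eta^2\max_is_i^2$.*

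We also use Beneš's criterion [19, Cor. 3.5.16]: a Girsanov exponential is a martingale if its integrand grows at most linearly in the running maximum of the driving Brownian motion.

## III. Problem Description

There are $N=n_1+n_2\ge2$ players. The $n_1$ players in $\mathbb N_f$ have order $r_i=1$, and the $n_2$ players in $\mathbb N_s$ have order $r_i=2$. Either set may be empty. As in [1], the scalar actions obey
$$x_i^{(r_i)}=u_i+g_i(x)+d_i(t),\tag{1}$$
and player $i$ has a cost $f_i(x)$. Unlike in [1], player $i$ observes only
$$dY_i=x_i\,dt+\sigma\,dB_i,\qquad Y_i(0)=0,\tag{2}$$
where $\sigma>0$ and $B$ is a standard Brownian motion in $\mathbb R^N$.

**Assumption 1.** Each $f_i$ is $C^2$. The map $(\nabla_if_i)_i$ is globally Lipschitz and strongly monotone with constant $m>0$.

**Assumption 2.** The communication graph is undirected and connected. Links carry real signals without noise or delay, and players may forward what they receive.

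**Assumption 3.** Each $g_i:\mathbb R^N\to\mathbb R$ is $\eta_i$-Lipschitz, with $\eta_i>0$. Each $d_i$ is a deterministic measurable signal with $|d_i|\le D$. The numbers $\eta_i,r_i,D,\sigma$ are known.

Assumption 1 gives a unique Nash equilibrium $x^*$. An *instance* consists of $g$, $d$ and the initial state of (1). No bound is imposed on the initial state or on $g(x^*)$.

An *algorithm* is a measurable nonanticipative map from paths $Y$ to locally integrable inputs $u$, such that the closed loop has a solution in every instance. It may use an independent random seed, which is then counted as part of the observed record. Define
$$\mathcal E(T)=\mathbb E\int_0^T\|x-x^*\|^2dt,\qquad J=\limsup_{T\to\infty}\frac{\mathcal E(T)}T,\qquad J^*(D)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}J.$$
The results are expressed through
$$H=\sum_{i\in\mathbb N_f}\eta_i+\sum_{i\in\mathbb N_s}\sqrt{\eta_i},\qquad \omega_r=(D/\sigma)^{2/(2r+1)}.$$

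**Remark 1.** Our lower bounds hold even for centralized algorithms that know $x^*$. In the algorithms behind our upper bounds, each player uses only its own gradient, its own sensor and messages from its neighbors.

## IV. Main Results

### A. Lower Bounds

The following lemma turns a statement about open-loop inputs into a bound for all algorithms. It also applies to time-varying $g$.

**Lemma 3.** *Let instances be indexed by a random parameter $\theta$. Suppose that, for some $C,\kappa>0$, every deterministic input and every sufficiently large integer $T$, uniformly in the input,*
$$\Pr_\theta\Big\{\int_0^T\|x-x^*\|^2dt\le T^2\Big\}\le CT^Ce^{-\kappa T}.\tag{3}$$
*Then every algorithm satisfies $\liminf_{T}\mathcal E(T)/T\ge2\sigma^2\kappa$ for almost every $\theta$.*

*Proof:* See Section VII-A.

**Theorem 1.** *For the system (1)–(2), every algorithm has the following properties.*

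*(i) If $g_i(x)=\eta_i(x_i-x_i^*)$ and $d=0$, then $J\ge2\sigma^2H$ for almost every initial state.*

*(ii) If $D>0$ and $r\in\{1,2\}$, some instance with $g=0$ has $J\ge\sigma^2n_r\omega_r/25$.*

*Proof:* (i) Let the initial state be standard Gaussian, and fix an input. The players are then decoupled. Put $\kappa_i=\eta_i^{1/r_i}$. The unstable direction of player $i$ is $1$ if $r_i=1$, and $(1,\kappa_i)$ if $r_i=2$. Condition on the components of the initial state orthogonal to these directions.

A shift by $\alpha$ along the $i$th unstable direction changes $x_i(t)$ by $\alpha e^{\kappa_it}$. The shifts for which $\int_0^T(x_i-x_i^*)^2dt\le T^2$ therefore lie in an interval of length at most $2Te^{-\kappa_i(T-1)}$. Multiplying over $i$ gives (3) with $\kappa=H$.

(ii) Let $\varphi(t)=A\sin^2(\pi t/\ell)$, with
$$A=\frac{D\ell}\pi,\ \ \ell^3=\frac{2\pi^2\sigma^2}{3D^2}\quad(r=1),\qquad A=\frac{D\ell^2}{2\pi^2},\ \ \ell^5=\frac{8\pi^4\sigma^2}{3D^2}\quad(r=2).$$
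Then $|\varphi^{(r)}|\le D$, $\int_0^\ell\varphi^2dt=\sigma^2/4$ and $\ell\omega_r<25/8$.

Start from the zero state. On the block $[k\ell,(k+1)\ell)$, give each player of order $r$ the disturbance $\theta_{ik}\varphi^{(r)}$, where $\theta_{ik}=\pm1$. On this block, $x_i-x_i^*=\theta_{ik}\varphi+\pi_i$, where $\pi_i$ is a fixed functional of the observations.

Fix all signs except $\theta_{ik}$, and let $P_\pm$ be the two laws of the observations up to time $(k+1)\ell$. Lemma 1 gives $\mathrm{KL}(P_+\|P_-)\le1/2$. By Pinsker's inequality, the measure $\min(P_+,P_-)$ has mass at least $1/2$. Since
$$\tfrac12\big((\pi_i+\varphi)^2+(\pi_i-\varphi)^2\big)\ge\varphi^2,$$
the expected cost of player $i$ on the block, averaged over $\theta_{ik}$, is at least $\sigma^2/8$.

Hence, whatever the earlier signs, some choice of the signs in block $k$ makes its total cost at least $n_r\sigma^2/8$. Choosing the signs block by block gives $J\ge n_r\sigma^2/(8\ell)$. ∎

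**Remark 2.** Suppose that the velocities $v$ of the second-order players are also measured, in independent white noise of level $\varsigma>0$. The same proof gives (i) for the running cost $\|x-x^*\|^2+(\sigma/\varsigma)^2\|v\|^2$. We do not determine the exact optimum in that setting.

### B. Method Establishment

The method has three parts: a virtual equilibrium seeker, a linear tracking loop with dither, and a Bayesian correction.

*Virtual seeker.* Following [2], let
$$\dot z_i=-\nabla_if_i(y_i),\qquad \dot y_{ij}=-k\Big(\sum_la_{il}(y_{ij}-y_{lj})+a_{ij}(y_{ij}-z_j)\Big).\tag{4}$$
Put $\tilde y=y-\mathbf 1\otimes z$. The derivative of $\frac12\|z-x^*\|^2+\frac12\|\tilde y\|^2$ is at most
$$-m\|z-x^*\|^2+C\|z-x^*\|\|\tilde y\|-\big(k\lambda_{\min}(\mathcal L\otimes I+\mathcal A_0)-C\big)\|\tilde y\|^2,$$
with $C$ independent of $k$. We fix $k$ large enough that $z\to x^*$.

*Tracking loop.* The loop uses the following kernel.

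**Lemma 4.** *For $\varepsilon\in(0,1]$ and $\tau>0$, there is a smooth $\psi$ with compact support in $(0,\tau)$ such that $\|\psi\|_1\le1+\varepsilon$ and convolution with $\psi$ fixes all polynomials of degree at most two. For such a kernel, $r\in\{1,2\}$ and any constant $\alpha$,*
$$|\xi(t)-(\psi*\xi)(t)|\le2\tau^{r-1}\int_{t-\tau}^t|\xi^{(r)}-\alpha|\,dt'\tag{5}$$
*whenever $\xi^{(r-1)}$ is absolutely continuous on $[t-\tau,t]$.*

*Proof:* See Section VII-B.

The design parameters are $s=(s_1,\dots,s_N)$, with $s_i>0$, and $\varepsilon\in(0,1]$. Put $s_{\max}=\max_is_i$, $\Lambda=(\sum_i\eta_i^2)^{1/2}$ and
$$\lambda_i=\Big(\frac{\eta_is_{\max}+D}{s_i}\Big)^{1/r_i},\qquad \gamma_i^2=2r_i\lambda_i^{2r_i-1}s_i^2,\qquad \tau=\frac{\varepsilon}{12(1+\Lambda+\sqrt ND)}.\tag{6}$$
Take $\psi$ from Lemma 4 and set $\nu(t)=\sigma\int_0^t\psi(t-t')\,dB(t')$. Choose $M$ so that $\mathbb E(\|\nu(t)\|-M)_+^2\le\varepsilon^2$ for $t\ge\tau$.

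Next choose a smooth 1-periodic $w_0:\mathbb R\to\mathbb R^N$ with zero mean that vanishes near the integers. We require its distribution of values over a period to be within $\varepsilon$ of $\mathcal N(0,\mathrm{diag}(s_i^2))$ in quadratic Wasserstein distance. To construct it, take a measurable function on $(0,\frac12)$ with that Gaussian distribution. Approximate it in $L^2$ by a smooth compactly supported function, and extend by $w_0(t+\frac12)=-w_0(t)$.

The dither is $w(t)=w_0(t/\mu)$, with a period $\mu$ fixed in (14) below. The inputs are
$$u_i=(p_i+w_i)^{(r_i)},\qquad p=\psi*(z-\check\xi-b),\qquad \check\xi(t)=\int_0^t\psi(t-t')\big(dY-(p+w)\,dt'\big).\tag{7}$$
Here $p+w$ is the displacement caused by the input, $\check\xi$ is a linear estimate of the remaining motion, and $b$ corrects that estimate.

*Bayesian correction.* Write $\bar a(t)=\mu^{-1}\int_{t-\mu}^ta\,dt'$ for the average of a signal over one dither period. On an auxiliary probability space with law $\mathbb P'$, draw three independent objects:

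- a network $\hat g$, from a prior that gives positive mass to every element of $\mathcal R$;
- a standard Gaussian initial state;
- a standard Brownian motion $W$ in $\mathbb R^N$.

They define the random model
$$\tilde x_i^{(r_i)}=\bar u_i+\hat g_i(\tilde x)+\gamma_i\dot W_i.\tag{8}$$
Let $\Pi$ be the projection onto the centered ball of radius $M$, and set
$$h=\Pi(\tilde x-p-\check\xi),\qquad dI=dY-(p+w+\check\xi)\,dt,$$
$$L_t=\exp\Big(\frac1{\sigma^2}\int_0^th^TdI-\frac1{2\sigma^2}\int_0^t\|h\|^2dt'\Big),\qquad b(t)=\frac{\mathbb E'[L_th(t)]}{\mathbb E'[L_t]}.\tag{9}$$

Because $\psi$ vanishes near zero, $u(t)$ depends on $Y$ and $b$ only up to a time that precedes $t$ by a fixed positive amount. The algorithm and the closed-loop solution are therefore constructed uniquely, interval by interval. We take a nonanticipative version of $b$ under the law of $\sigma B$, with $\|b\|\le M$. By Lemma 1, this version serves for every instance. The players forward the signals $Y_j$ and $z_j$, so each can evaluate (9).

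### C. Accuracy Analysis

Define
$$c=x-w,\qquad \xi=c-p,\qquad \rho=\xi-\psi*\xi,\qquad \zeta=\xi-\check\xi.$$
Then $\xi_i^{(r_i)}=g_i(x)+d_i$ and $\check\xi=\psi*\xi+\nu$. Substitution in (7) gives
$$\zeta=\rho-\nu,\qquad dI=\zeta\,dt+\sigma\,dB,\tag{10}$$
$$c-x^*=(\psi*z-x^*)+\rho+\psi*(\zeta-b).\tag{11}$$
The last term will dominate. Two lemmas prepare the main estimate.

**Lemma 5.** *In every instance, $\sup_t\mathbb E\|x(t)\|^4<\infty$. There is a constant $C_0$, independent of the instance and of $\mu$, such that*
$$[\dot c]\le C_0,\qquad \langle\rho\rangle\le\varepsilon(1+\sqrt J).\tag{12}$$

*Proof:* See Section VII-C.

Let $\mathbb P$ denote the law of $B$.

**Lemma 6.** *On the horizon $[0,T]$, let $Q\ll\mathbb P\otimes\mathbb P'$ be a probability measure with first marginal $\mathbb P$. Suppose that $B$ remains a Brownian motion under $Q$ in the product filtration. Then*
$$\mathbb E\int_0^T\|\zeta-b\|^2dt\le\mathbb E_Q\int_0^T\|\zeta-h\|^2dt+2\sigma^2\,\mathrm{KL}(Q\|\mathbb P\otimes\mathbb P').\tag{13}$$

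*Proof:* See Section VII-D.

We now fix
$$\mu=\frac{\varepsilon}{1+C_0(1+\|w_0\|_\infty)}.\tag{14}$$

**Theorem 2.** *Let Assumptions 1–3 hold. For every $s\in(0,\infty)^N$ and $\Xi>0$, there is an $\varepsilon>0$ such that the algorithm (4), (7)–(9) satisfies, in every instance,*
$$J\le2\sum_{i=1}^N\left[s_i^2+\sigma^2\Big(\frac{\eta_is_{\max}+D}{s_i}\Big)^{1/r_i}\right]+\Xi.\tag{15}$$

*Proof:* Fix an instance. By Lemma 5, $J<\infty$. Below, $K$ denotes constants that depend only on $s$, $D$, $\sigma$ and the $\eta_i,r_i$.

*Step 1: averaging.* Put $\delta(t)=\int_{t-\mu}^t\|\dot c\|\,dt'$. By (12) and (14), $\langle\delta\rangle\le\varepsilon$. For $t\ge\mu$ we have $\bar x=\bar c$, and hence
$$\|c(t')-\bar x(t)\|\le\delta(t)\quad\text{for }t'\in[t-\mu,t].\tag{16}$$
Let $G_i(\chi)$ be the mean of $g_i(\chi+e)$ for $e\sim\mathcal N(0,\mathrm{diag}(s_j^2))$. By (16) and the choice of $w_0$,
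$$\big|\overline{g_i(x)}-G_i(\bar x)\big|\le\eta_i(\delta+\varepsilon),\qquad t\ge\mu.\tag{17}$$
Since $w$ has zero mean, over each dither period
$$\Big|\int w^T(c-x^*)\,dt\Big|\le\mu\|w_0\|_\infty\int\|\dot c\|\,dt.$$
Also $\langle w\rangle\le\|s\|+\varepsilon$. Therefore
$$J\le(\|s\|+\varepsilon)^2+\langle c-x^*\rangle^2+2\varepsilon.\tag{18}$$

*Step 2: the comparison measure.* To define $\bar x$ on $[0,\mu]$, continue $x$ to negative times by the free motion $x_i^{(r_i)}=0$. Then $\bar x$ has a deterministic initial state, and for all $t\ge0$,
$$\bar x_i^{(r_i)}=\bar u_i+\overline{g_i(x)}+\bar d_i.$$
Put $e=\tilde x-\bar x$ and
$$\Delta_i=\overline{g_i(x)}+\bar d_i-\hat g_i(\tilde x)-\lambda_i^{r_i}e_i-2(r_i-1)\lambda_i\dot e_i,$$
where the last term is absent for $r_i=1$. Equation (8) becomes
$$\Big(\frac d{dt}+\lambda_i\Big)^{r_i}e_i=\gamma_i\dot W_i',\qquad W_i'=W_i-\frac1{\gamma_i}\int_0^t\Delta_i\,dt'.\tag{19}$$

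Define $Q$ by a density with two factors. The first fixes $\hat g$ at one element of $\mathcal R$, chosen in Step 3. It also gives the initial state of $e$ the stationary Gaussian law of (19) driven by white noise. Its relative entropy $K_0$ is finite and independent of $T$. The second factor is
$$\exp\sum_i\Big(\frac1{\gamma_i}\int_0^T\Delta_i\,dW_i-\frac1{2\gamma_i^2}\int_0^T\Delta_i^2\,dt\Big).$$

For a fixed path of $B$ and a fixed initial state, $\Delta$ grows at most linearly in the running maximum of $\|W\|$. By Beneš's criterion, the density has $\mathbb P'$-mean one for almost every path of $B$. So the first marginal of $Q$ is $\mathbb P$. By Girsanov's theorem, $(B,W')$ is a Brownian motion under $Q$, and
$$\mathrm{KL}(Q\|\mathbb P\otimes\mathbb P')=K_0+\sum_i\frac1{2\gamma_i^2}\,\mathbb E_Q\int_0^T\Delta_i^2\,dt.\tag{20}$$

Under $Q$, the $e_i$ are thus independent stationary Gaussian processes, independent of the true trajectory. By (6), $\mathrm{Var}\,e_i=s_i^2$. If $r_i=2$, then $\dot e_i(t)$ is independent of $e(t)$ and has variance $\lambda_i^2s_i^2$. This description does not depend on $T$ or $\hat g$. From now on, $\langle\cdot\rangle$ is computed under this joint law.

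*Step 3: the entropy rate.* Split $\Delta_i=\Delta_i^1+\Delta_i^2+\Delta_i^3$, where the superscripts are labels and
$$\begin{aligned}
\Delta_i^1&=\bar d_i+G_i(\bar x)-g_i(\bar x+e)-\lambda_i^{r_i}e_i-2(r_i-1)\lambda_i\dot e_i,\\
\Delta_i^2&=\overline{g_i(x)}-G_i(\bar x),\\
\Delta_i^3&=(g_i-\hat g_i)(\bar x+e).
\end{aligned}$$

Condition on the true trajectory. By Lemma 2, the first four terms of $\Delta_i^1$ together have $L^2$ norm at most
$$D+\eta_is_{\max}+\lambda_i^{r_i}s_i=2\lambda_i^{r_i}s_i.$$
When $r_i=2$, the last term is centered, independent of the others, and has variance $4\lambda_i^4s_i^2$. In both cases,
$$\langle\Delta_i^1\rangle^2\le4r_i\lambda_i^{2r_i}s_i^2=2\lambda_i\gamma_i^2.$$
By (17), $\langle\Delta_i^2\rangle\le2\eta_i\varepsilon$.

For the third term, multiply $g$ by a continuous compactly supported cutoff with values in $[0,1]$ that equals one on the ball of radius $R$. Approximating the product uniformly gives $\hat g\in\mathcal R$ with
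$$\|g(\chi)-\hat g(\chi)\|\le\varepsilon/2+\|g(\chi)\|\mathbf 1_{\{\|\chi\|>R\}}\quad\text{for all }\chi.$$
The map $g$ grows at most linearly, and $\bar x+e$ has uniformly bounded fourth moments. So a large $R$ gives $\langle\Delta_i^3\rangle\le\varepsilon$. This choice depends on the instance, but it enters only the analysis and affects only $K_0$. Altogether,
$$\langle\Delta_i\rangle/\gamma_i\le\sqrt{2\lambda_i}+K\varepsilon.\tag{21}$$

*Step 4: conclusion.* Recall that $\zeta=c-p-\check\xi=\rho-\nu$. Since $\Pi$ is nonexpansive, (16) gives, for $t\ge\mu$,
$$\|\zeta-h\|\le\|\zeta-\Pi\zeta\|+\|c-\tilde x\|\le(\|\nu\|-M)_++\|\rho\|+\delta+\|e\|.$$
Hence $\langle\zeta-h\rangle\le\|s\|+3\varepsilon(1+\sqrt J)$. Divide (13) by $T$ and use (20) and (21). With $V=\|s\|^2+2\sigma^2\sum_i\lambda_i$, we obtain
$$\langle\zeta-b\rangle\le\sqrt V+K\varepsilon(1+\sqrt J).$$
By (11), (12) and $\|\psi\|_1\le1+\varepsilon$, the same bound holds for $\langle c-x^*\rangle$ with a larger $K$. Then (18) yields
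$$\sqrt J\le\sqrt{\|s\|^2+V}+K\sqrt\varepsilon\,(1+\sqrt J).$$
Since $J$ is finite and $K$ is independent of the instance, a sufficiently small $\varepsilon$ gives (15) in all instances. ∎

**Corollary 1.** *Under Assumptions 1–3,*
$$J^*(0)=\lim_{D\downarrow0}J^*(D)=2\sigma^2\Big(\sum_{i\in\mathbb N_f}\eta_i+\sum_{i\in\mathbb N_s}\sqrt{\eta_i}\Big).\tag{22}$$
*If also $\eta_i=\eta$ for all $i$, then for every $D\ge0$,*
$$\frac1{51}\le\frac{J^*(D)}{\sigma^2\big[n_1(\eta+\omega_1)+n_2(\sqrt\eta+\omega_2)\big]}\le6.\tag{23}$$

*Proof:* Theorem 1(i) and Theorem 2 with all $s_i=s_0$ give
$$2\sigma^2H\le J^*(D)\le2Ns_0^2+2\sigma^2\sum_i(\eta_i+D/s_0)^{1/r_i}.\tag{24}$$
For $D=0$, let $s_0\to0$. For $D\downarrow0$, take $s_0=\sqrt D$. This proves (22), and also (23) for $D=0$.

For $D>0$ and a common $\eta$, take $s_i=\min\{D/\eta,\ \sigma\sqrt{\omega_{r_i}}\}$. Then $\eta s_{\max}\le D$ and $D/s_i=\max\{\eta,\omega_{r_i}^{r_i}\}$. So $\lambda_i\le2\max\{\eta^{1/r_i},\omega_{r_i}\}$, and (15) gives the upper bound in (23). For the lower bound, add the inequalities $\sigma^2H\le J^*/2$ and $\sigma^2n_r\omega_r\le25J^*$, $r=1,2$, from Theorem 1. ∎

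**Remark 3.** Lemma 2 controls the fluctuation of $g_i(\chi+e)$ around $G_i(\chi)$ with no dependence on $N$. It does not control $G_i(\chi)-g_i(\chi)$. That difference is of order $\eta s_0\sqrt N$ for $g_i=\eta\|\cdot\|$, $\chi=0$ and $s_j\equiv s_0$. The dither removes it by making the plant itself follow $G_i$.

**Remark 4.** Theorem 2 establishes what is attainable in principle. The filter (9) is infinite-dimensional and uses all players' measurements. We do not bound the transient, which depends on $K_0$. The inputs and velocities may be very large, and $J$ does not penalize them.

### D. Time-Varying Dynamics

We now show that the linear growth in $N$ depends on $g$ being a fixed function. Let $d=0$, and replace $g_i(x)$ by a deterministic $g_i(t,x)$ that is measurable in $t$, $\eta$-Lipschitz in $x$, and zero at $x^*$. Let $J^*_{\rm tv}$ be the minimax error over this class.

**Theorem 3.** *Under Assumptions 1 and 2, there are absolute constants $C_1,C_2>0$ such that*
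$$C_1\le\frac{J^*_{\rm tv}}{\sigma^2\big(\eta\,n_1^{3/2}+\sqrt\eta\,n_2^{5/4}\big)}\le C_2.$$
*The upper bound is achieved by (4) together with local linear tracking loops that exchange no measurements.*

*Proof:* *Lower bound.* It suffices to show that $J^*_{\rm tv}$ is at least an absolute constant times $\sigma^2n_r(\eta\sqrt{n_r})^{1/r}$ for each $r$. If $n_r\le1$, this follows from Theorem 1(i). Otherwise put $q=\lfloor n_r/2\rfloor$ and choose two disjoint groups of $q$ players of order $r$. Let $A_k$ be the first group for even $k$ and the second for odd $k$. Define $\ell$ by
$$\eta(\ell/r)^r\sqrt q=90.$$

Let $\theta_0,\theta_1,\dots$ be independent and uniform on $[-1,1]^q$. Set $x_{A_0}^{(r-1)}(0)=\eta\theta_0$, and let all other initial coordinates be zero. On the block $\mathcal T_k=[k\ell,(k+1)\ell)$, define
$$g_{A_{k+1}}(t,x)=\eta\,\theta_{k+1}\,\|x_{A_k}-x^*_{A_k}\|,$$
with all other components zero. These dynamics belong to the class. The two groups take turns driving each other, each time in a fresh direction.

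Fix a deterministic input. Put $R_{-1}=1$ and $R_k=\int_{\mathcal T_k}\|x_{A_k}-x_{A_k}^*\|\,dt$. Then $R_k$ depends only on $\theta_0,\dots,\theta_k$, and
$$x_{A_k}^{(r-1)}(k\ell)=\eta R_{k-1}\theta_k+\text{a function of }\theta_0,\dots,\theta_{k-1}.$$

During $\mathcal T_k$, group $A_k$ is driven only by the input. Integrate $x_{A_k}-x^*_{A_k}$ over $\mathcal T_k$ against the weight $1$ if $r=1$. If $r=2$, use the weight $-1$ on the first half of the block and $+1$ on the second half, which cancels the starting position. In both cases the integral equals $(\ell/r)^rx_{A_k}^{(r-1)}(k\ell)$ plus a deterministic vector. Its norm is at most $R_k$. By induction, $R_k>0$ almost surely and
$$R_k\ge90\,R_{k-1}\,\|\theta_k-\chi_k\|/\sqrt q,\tag{25}$$
where $\chi_k$ depends only on $\theta_0,\dots,\theta_{k-1}$.

A ball of radius $\alpha\sqrt q$ in $\mathbb R^q$ has volume at most $(2\pi e)^{q/2}\alpha^q$. So $\theta_k$ falls in any such ball with probability at most $(3\alpha)^q$. Given the past, $U=(3\|\theta_k-\chi_k\|/\sqrt q)^q$ therefore satisfies $\Pr\{U\le\beta\}\le\beta$, which implies $\mathbb EU^{-1/2}\le2$. By (25),
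$$\mathbb E\big[R_k^{-q/2}\mid\theta_0,\dots,\theta_{k-1}\big]\le2\cdot30^{-q/2}R_{k-1}^{-q/2}\le e^{-q}R_{k-1}^{-q/2}.$$

Let $k=\lfloor T/\ell\rfloor\ge1$. If $\int_0^T\|x-x^*\|^2dt\le T^2$, then $R_{k-1}\le\sqrt\ell\,T$. By Markov's inequality, this has probability at most $(\sqrt\ell\,T)^{q/2}e^{-qk}$. Thus (3) holds with $\kappa=q/\ell$, and Lemma 3 gives
$$J^*_{\rm tv}\ge\frac{2\sigma^2q}{r}\Big(\frac{\eta\sqrt q}{90}\Big)^{1/r}.$$
Since $q\ge n_r/3$, the lower bound follows.

*Upper bound.* Let $\psi_0$ be a kernel from Lemma 4 with $\varepsilon=\tau=1$. Player $i$ uses (7) with $b=w=0$ and the kernel $\psi_0(\cdot/\tau_i)/\tau_i$, where
$$\tau_i^{r_i}=1/(18\eta\sqrt{n_{r_i}}).$$
Put $X(t)=(\mathbb E\|x(t)-x^*\|^2)^{1/2}$, which is locally bounded as in Section VII-C. Equations (5), (10) and (11) hold for each component. For $t\ge2\max_j\tau_j$, they give
$$\big(\mathbb E|x_i(t)-x_i^*|^2\big)^{1/2}\le o(1)+6\eta\tau_i^{r_i}\sup_{[t-2\tau_i,\,t]}X+2\sigma\|\psi_0\|_2\,\tau_i^{-1/2}.$$
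Because $6\eta(\sum_i\tau_i^{2r_i})^{1/2}\le\sqrt2/3<1/2$, the function $X$ is bounded. Taking upper limits gives $J\le16\sigma^2\|\psi_0\|_2^2\sum_i\tau_i^{-1}$, which has the stated order. ∎

**Remark 5.** Theorem 3 and (22) together measure the value of learning. An analysis that uses only the Lipschitz bound at each instant also applies to time-varying dynamics, so it cannot certify an error below $J^*_{\rm tv}$. The bandwidth $1/\tau_i=18\eta\sqrt{n_1}$ of the first-order players shows the same factor $\sqrt{n_1}$ as the gain condition in [1, Lemma 4]. The constants in Theorem 3 are not optimized, and the separation is a statement about large games.

## V. Numerical Illustration

The following numbers are evaluations of the bounds, not simulations. Take three first-order and two second-order scalar players, with $\eta_i=i$ and $\sigma=0.1$. Then $H=8+\sqrt5$ and $J^*(0)\approx0.2047$. No choice of gains or networks can guarantee a root-mean-square distance to $x^*$ below $0.45$. For $D=10^{-3}$, inequality (24) with $s_0=0.02$ gives $0.204\le J^*(D)\le0.213$.

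## VI. Conclusions

With positions measured in white noise, the arbitrary accuracy of [1] gives way to a definite limit. For time-invariant Lipschitz dynamics without disturbances, each first-order player contributes exactly $2\sigma^2\eta_i$ to the minimax error, and each second-order player contributes $2\sigma^2\sqrt{\eta_i}$. For a common Lipschitz constant, the error grows linearly with the number of players at every disturbance level, but superlinearly if the dynamics may vary in time. The exact constant for $D>0$ remains open, as do the time and computation needed to approach the limit.

## VII. Appendix

### A. Proof of Lemma 3

Let $P_\theta$ be the law of the observations, and let $P_0$ be their law when $dY=x^*dt+\sigma dB$. Let $S_{\theta,T}$ be the set of records whose input, applied to instance $\theta$, gives $\int_0^T\|x-x^*\|^2dt\le T^2$.

By (3) and Fubini's theorem, the mean of $P_0(S_{\theta,T})$ over $\theta$ is at most $CT^Ce^{-\kappa T}$. Markov's inequality and the Borel–Cantelli lemma show that, for almost every $\theta$,
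$$P_0(S_{\theta,T})\le T^{C+2}e^{-\kappa T}\quad\text{for all large integers }T.$$
Fix such $\theta$ and $T$. If $\mathcal E(T)\le2\sigma^2\kappa T$, then $P_\theta(S_{\theta,T})\ge1-2\sigma^2\kappa/T$. Lemma 1 and the data-processing inequality then give
$$\frac{\mathcal E(T)}{2\sigma^2}\ge\mathrm{KL}(P_\theta\|P_0)\ge P_\theta(S_{\theta,T})\ln\frac1{P_0(S_{\theta,T})}-\ln2\ge\kappa T-O(\ln T).$$
So $\mathcal E(T)\ge2\sigma^2\kappa T-O(\ln T)$ in either case. Monotonicity of $\mathcal E$ extends this to noninteger $T$. ∎

### B. Proof of Lemma 4

By scaling, take $\tau=1$. Choose $\phi_1,\phi_2\in C_c^\infty(0,1)$ such that $\int t^j\phi_k\,dt$ equals $1$ for $j=k$ and $0$ for the other $j\in\{0,1,2\}$. Let $\phi\ge0$ be a smooth probability density compactly supported in $(0,\beta)$, with moments $m_1,m_2\le\beta<1$. Then $\psi=\phi-m_1\phi_1-m_2\phi_2$ has integral one and vanishing first and second moments. For small $\beta$, $\|\psi\|_1\le1+\varepsilon$.

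To prove (5), subtract from $\xi$ the polynomial whose $r$th derivative is $\alpha$ and whose lower derivatives agree with those of $\xi$ at $t$. The remainder vanishes at $t$. On $[t-\tau,t]$ it is bounded by $\tau^{r-1}\int_{t-\tau}^t|\xi^{(r)}-\alpha|\,dt'$. Now use $\|\psi\|_1\le2$. ∎

### C. Proof of Lemma 5

We have $x=\xi+w+\psi*(z-\psi*\xi-\nu-b)$. On $[0,T]$, also $\|\xi(t)\|\le C_T(1+\int_0^t\|x\|\,dt')$. Gronwall's inequality bounds $\sup_{[0,T]}\|x\|$ by a constant times $1+\sup_{[0,T]}\|B\|$. So all moments are locally bounded.

Put $F=g(x)-g(x^*)+d$, so that $\|F\|\le\Lambda\|x-x^*\|+\sqrt ND$. Applying (5) with $\alpha=g_i(x^*)$ and $\tau\le1$ gives
$$\|\rho(t)\|\le2\int_{t-\tau}^t\|F\|\,dt',\qquad t\ge\tau.\tag{26}$$
Let $X(t)=(\mathbb E\|x(t)-x^*\|^4)^{1/4}$. By (10), (11) and (26), for $t\ge2\tau$,
$$X(t)\le\|(\psi*z)(t)-x^*\|+C'+6\tau\Lambda\sup_{[t-2\tau,\,t]}X,$$
where $C'=\|w_0\|_\infty+2M+2[\nu]+6\tau\sqrt ND$. Since $6\tau\Lambda\le1/2$, the function $X$ is bounded and $[x-x^*]\le2C'$. Inequality (26) also gives
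$$\langle\rho\rangle\le2\tau(\Lambda\sqrt J+\sqrt ND)\le\varepsilon(1+\sqrt J).$$

Finally, differentiating (11) gives $\dot c=\dot\psi*z+\dot\rho+\dot\psi*(\rho-\nu-b)$, and $\dot\psi*z\to0$. For $t\ge\tau$, a first-order player has $\dot\rho_i=F_i-\psi*F_i$. For a second-order player, (5) applied to $\dot\xi_i$ gives $|\dot\rho_i(t)|\le2\int_{t-\tau}^t|F_i|\,dt'$. Hence $[\dot\rho]\le5[F]$. Every term is now bounded independently of the instance and of $\mu$. ∎

### D. Proof of Lemma 6

Put $Z_t=\mathbb E'L_t$. By (10), $L_t$ is the product of two factors. One is an exponential martingale in $B$ with second moment at most $e^{M^2t/\sigma^2}$. The other is at most $\exp(M\sigma^{-2}\int_0^t\|\zeta\|\,dt')$. Hence $\int_0^T\mathbb E'L_t^2\,dt<\infty$ almost surely.

The stochastic Fubini theorem [20, Ch. IV] therefore applies to $dL=\sigma^{-2}Lh^TdI$, and gives $dZ=\sigma^{-2}Zb^TdI$. Since $b$ is bounded, Itô's formula and (10) yield
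$$2\sigma^2\,\mathbb E\ln Z_T=\mathbb E\int_0^T\big(\|\zeta\|^2-\|\zeta-b\|^2\big)dt.$$
Since $B$ is a $Q$-Brownian motion and $h$ is bounded, we likewise have
$$2\sigma^2\,\mathbb E_Q\ln L_T=\mathbb E_Q\int_0^T\big(\|\zeta\|^2-\|\zeta-h\|^2\big)dt.$$

Let $\Gamma$ be the density of $Q$. The marginal condition says that $\mathbb E'\Gamma=1$ almost surely. Jensen's inequality gives $\ln Z_T\ge\mathbb E'[\Gamma\ln(L_T/\Gamma)]$, so
$$\mathbb E\ln Z_T\ge\mathbb E_Q\ln L_T-\mathrm{KL}(Q\|\mathbb P\otimes\mathbb P').$$
The terms $\|\zeta\|^2$ have the same finite expectation under both measures. Cancelling them proves (13). ∎
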